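# Exact Regret Rates for Transfer Learning in Bayesian Optimisation with Any Source Design

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines, up to constant factors, how far a given set of source data can reduce worst-case regret in Bayesian optimisation with Matérn kernels. The source may have any fixed design and unequal noise levels. It may differ from the target by both a bounded bias and a smooth function. We find the order of the maximum information gain after transfer and the order of the minimax regret, each as an explicit function of the design. We also find the price of not knowing the size of the bias.

## 1 Introduction

An expensive experiment is seldom the first of its kind. A laboratory tuning a new process usually holds measurements of an older one, and a model being tuned on new data has often been tuned before. These records were not collected with the new problem in mind. They are dense in some regions, absent in others, and systematically wrong to some degree. Before relying on them, one would like to know what they are worth.

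Shilton et al. (2017) studied this question for two algorithms. Env-GP treats the difference between source and target as extra noise, and Diff-GP treats it as a function to be learned. Their main result is the bound

$$\Pr\Big\{R_T\le\sqrt{\tilde C_1\beta_T\tilde\gamma_TT}+\mathrm{const}\ \ \forall T\ge1\Big\}\ge1-\delta,\qquad \tilde\gamma_T<\gamma_T,\quad\tilde C_1<C_1. \tag{1}$$

Here $\gamma_T$, $C_1$ and $\beta_T$ come from the GP-UCB bound of Srinivas et al. (2012), and tildes mark values after transfer. The result does not say how large the decrease is, or whether (1) has the right order.

We settle both questions for Matérn kernels, with regret measured in the worst case over a ball of the reproducing kernel Hilbert space (RKHS). In the noise model behind (1), the minimax regret $R_T^\star$ satisfies

$$c\sqrt{T\tilde\gamma_T}\ \le\ R_T^\star\ \le\ C\sqrt{T\tilde\gamma_T}\,\Big(1+\log\frac{\gamma_T}{\tilde\gamma_T}\Big)^{\nu/(2\nu+d)}$$

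for every source design, and both ends are attained. This follows from an exact rate in a more general model. The contributions are:

- the order of $\tilde\gamma_T$ for every source design (Theorem 1),
- an algorithm and a matching lower bound, with no logarithmic gap, for every design, bias envelope and size of smooth difference (Theorem 2), and
- the trade-off between gaining from a good source and losing to a bad one (Theorem 3).

## 2 Background

### 2.1 Gaussian Processes

Let $\mathcal X=[0,1]^d$, and let $k$ be a Matérn kernel of smoothness $\nu>0$ with $k(x,x)=1$. Its RKHS $\mathcal H_k$ consists of the restrictions to $\mathcal X$ of the Sobolev space $H^{\nu+d/2}(\mathbb R^d)$, with an equivalent norm (Wendland, 2005, Chapter 10). We write $\alpha=\nu/(2\nu+d)$.

Conditioning a Gaussian process on source observations at $x_1^s,\dots,x_{N_s}^s$, with noise variances $\sigma_i^2>0$, gives the covariance

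$$\tilde k(x,x')=k(x,x')-\mathbf k_S(x)^{\rm T}\big(\mathbf K_S+\mathrm{diag}(\sigma_i^2)\big)^{-1}\mathbf k_S(x'),$$

where $\mathbf k_S(x)=[k(x_i^s,x)]_i$ and $\mathbf K_S=[k(x_i^s,x_j^s)]_{i,j}$.

### 2.2 Bayesian Optimisation

In round $t$ the optimiser chooses $x_t\in\mathcal X$ and observes $y_t=f(x_t)+\xi_t$. The $\xi_t\sim\mathcal N(0,\sigma_a^2)$ are independent and $\sigma_a>0$. With $f^*=\max f$, the cumulative regret is

$$R_T=\sum_{t=1}^T\big(f^*-f(x_t)\big).$$

### 2.3 Information Gain and Regret Bounds

The maximum information gain after transfer is

$$\tilde\gamma_T=\max_{A\in\mathcal X^T}\tfrac12\log\det\big(\mathbf I+\sigma_a^{-2}\tilde{\mathbf K}_A\big),$$

where $\tilde{\mathbf K}_A$ is the Gram matrix of $\tilde k$ on $A$. Replacing $\tilde k$ by $k$ gives $\gamma_T$.

The bound of Srinivas et al. (2012) has two versions. If $f$ is drawn from the prior, $\beta_T$ is logarithmic in $T$. If $f$ is a fixed function of bounded RKHS norm, $\beta_T$ has order $\gamma_T\log^3(T/\delta)$.

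Their argument applied to $\tilde k$ gives $\tilde C_1=8\kappa/\log(1+\kappa\sigma_a^{-2})$, where $\kappa=\max_x\tilde k(x,x)$. (The appendix of Shilton et al. omits $\kappa$ inside the logarithm.) Thus $\tilde C_1\ge8\sigma_a^2$, and this term can gain only a constant factor.

Without source data, $\gamma_T$ has order $T^{1-2\alpha}$ (Janz et al., 2026). The worst-case regret has order $T^{1-\alpha}$ up to logarithms (Scarlett et al., 2017; Li and Scarlett, 2022). Ma and Scarlett (2026) prove lower bounds of order $\sqrt{T\gamma_T}$ up to logarithms for general kernels, with sharper results for Matérn kernels with $\nu<2$.

## 3 Transfer Learning in Bayesian Optimisation

Let $k_g$ be a second normalised Matérn kernel, of any smoothness $\nu_g>0$. An *instance* consists of a source function $f'$, a difference $g$ and biases $b_i$ such that

$$f=f'+g,\qquad\|f'\|_k\le1,\qquad\|g\|_{k_g}\le\tau,\qquad|b_i|\le\Delta_i .$$

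Before the first round, the optimiser receives independent observations

$$y_i^s\sim\mathcal N\big(f'(x_i^s)+b_i,\ \sigma_i^2\big),\qquad i=1,\dots,N_s .$$

The points $x_i^s$ are arbitrary but fixed. The values $\sigma_i>0$, $\Delta_i\in[0,\infty]$ and $\tau\in[0,1]$ are known, except in Theorem 3. The model covers both earlier views of transfer:

- **Envelope.** Taking $\tau=0$, $\Delta_i=0$ and $\sigma_i=\sigma_s$ gives the noise model of Env-GP. Taking $\Delta_i>0$ allows errors that do not average out.
- **Difference.** Taking $\tau>0$ gives a learnable difference, as in Diff-GP.

The closest later result is DeltaBO (Lin et al., 2026). For independent Gaussian process draws $f'$ and $g$, it gives an upper bound of the form $\tilde O\big(\sqrt{T(T\gamma_{f',N_s}/N_s+\gamma_{g,T})}\big)$, in which the design enters only through its size. Chen and Tong (2026) and Huang et al. (2026) use auxiliary data for variance reduction.

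Lower bounds that depend on the design are known for finitely many arms (Cheung and Lyu, 2024; Sentenac et al., 2025) and for linear bandits (Chandak et al., 2026; Zhou et al., 2027). Our $\Delta_i$ play the role of the bias bounds of Cheung and Lyu. We know of no earlier matching bounds for a nonparametric kernel and an arbitrary source design.

Throughout, $c$, $C$ and the constants in $\lesssim$ and $\asymp$ depend only on $d$, $k$, $k_g$ and $\sigma_a$. They do not depend on $T$, $N_s$, the design, $\sigma_i$, $\Delta_i$ or $\tau$. We write $\|X\|_q=(\mathbb E|X|^q)^{1/q}$.

### 3.1 Transfer Learning 1: Measuring the Source Data

Let $\mathcal Q_j$ be the partition of $\mathcal X$ into dyadic cubes of side $2^{-j}$. Put

$$\omega_j=2^{-j\nu},\qquad a_j=T\omega_j^2 .$$

A bump of unit norm in a cube $Q\in\mathcal Q_j$ has height of order $\omega_j$. We measure the source's evidence about such a bump by

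$$I(Q)=\sum_{i:\,x_i^s\in Q}\frac{(\omega_j-\Delta_i)_+^2}{\sigma_i^2}.$$

Cubes with little evidence can be counted with a hard threshold or a soft one:

$$M_j=\#\{Q\in\mathcal Q_j:I(Q)<1\},\qquad\Psi_j=\sum_{Q\in\mathcal Q_j}e^{-I(Q)} .$$

A cube has no more evidence than its parent, so

$$M_{j+1}\ge2^dM_j,\qquad\Psi_{j+1}\ge2^d\Psi_j. \tag{2}$$

The critical levels are

$$J_0=\min\{j\ge0:M_j>a_j\},\qquad J=\min\{j\ge0:\Psi_j>1+a_j\}.$$

Both are finite and at least 1, and each defining inequality persists at all later levels. Our rate is

$$\rho_T=T(\omega_J+\eta_T),\qquad\eta_T=\min\big\{\tau,\ \tau^{d/(2\nu_g+d)}T^{-\nu_g/(2\nu_g+d)}\big\}.$$

From $2^{Jd}\ge\Psi_J>a_J$, and by direct calculation when $\tau>0$,

$$\omega_J<T^{-\alpha},\qquad(\tau/\eta_T)^{d/\nu_g}=\max\{1,T\eta_T^2\}. \tag{3}$$

### 3.2 Transfer Learning 2: Short-BO

Our algorithm, Short-BO, learns the difference locally and uses the corrected source to draw up a shortlist of points. The shortlist is long enough to absorb the source's likely mistakes, so no union bound over the domain is needed.

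Several ingredients are borrowed:

- local polynomial learners under a master algorithm (Liu et al., 2021),
- phased elimination (Lattimore and Szepesvári, 2020) on barycentric spanners (Awerbuch and Kleinberg, 2008),
- Gaussian data splitting (Rasines and Young, 2023), used for offline bandit data by Chandak et al. (2026),
- the optimistic index from regret balancing (Abbasi-Yadkori et al., 2020), and
- paying for underestimation of the optimum on average, as in MOSS (Audibert and Bubeck, 2009).

Let $\mathcal P$ be the polynomials of total degree less than $\max\{\nu,\nu_g\}+d/2$, and let $D=\dim\mathcal P$. We use two elementary facts, proved in Appendix A.1.

**(P1)** There is a constant integer $L$ with the following property. Call the level-$(j+L)$ descendants of $Q\in\mathcal Q_j$ its *tiles*. If $\langle\cdot\rangle_{Q'}$ is any weighted average over points of the tile $Q'$, then $\sup_Q|p|\le2\max_{Q'}|\langle p\rangle_{Q'}|$ for all $p\in\mathcal P$.

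**(P2)** Every finite nonempty set $A$ has at most $D$ *anchors* $z_i\in A$ and functions $\lambda_i:A\to[-1,1]$ such that $p=\sum_ip(z_i)\lambda_i$ on $A$ for all $p\in\mathcal P$.

A cube is *covered* if all its tiles have $I\ge1$. Set

$$\epsilon=\rho_T/T,\qquad\ell=J-3,\qquad j_1=\ell-L,\qquad j_2=\min\{j\ge0:\tau2^{-j\nu_g}\le\epsilon\}.$$

If $j_1<0$ or $\epsilon>1$, play arbitrarily. Otherwise fix a finite set $X_0$ with $\max_{X_0}f\ge f^*-\epsilon$ for all instances. Such a set exists because the targets are equicontinuous.

**Fitting the source.** Draw independent $\zeta_i\sim\mathcal N(0,\sigma_i^2)$ and put $y_i^\pm=y_i^s\pm\zeta_i$. The two copies are independent, each with variances $2\sigma_i^2$.

For a tile $Q'$ of a covered cube $Q\in\mathcal Q_{j_1}$, let $\langle\cdot\rangle_{Q'}$ average over the source points in $Q'$ with $\Delta_i<\omega_\ell$, using weights proportional to $\sigma_i^{-2}$. On $Q$, let $\hat f^\pm$ be a polynomial $p\in\mathcal P$ minimising

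$$\max_{Q'}\big|\langle y^\pm\rangle_{Q'}-\langle p\rangle_{Q'}\big| .$$

If $T\epsilon^2\le4^{-\nu-1}$, we show below that every cube of $\mathcal Q_{j_1}$ is covered. In that case, play a maximiser of $\hat f^+$ on $X_0$ in every round. Otherwise continue as follows.

**Groups.** A group consists of some cubes, called its *cells*, an integer weight $m$, and two offset functions $o^\pm$. Its domain $A_0$ is the part of $X_0$ in its cells. Groups with empty domain are dropped. A *plain* group has one cell, $m=1$ and $o^\pm=0$.

- If $j_2>j_1$, every cube of $\mathcal Q_{j_2}$ forms a plain group.
- If $j_2\le j_1$, every uncovered cube of $\mathcal Q_{j_1}$ forms a plain group. In addition, for each $P\in\mathcal Q_{j_2}$, the covered cubes of $\mathcal Q_{j_1}$ inside $P$ form one group, with

$$o^\pm=\hat f^\pm,\qquad m=\Big\lceil\sum_{Q'\in\mathcal Q_\ell,\,Q'\subset P}e^{-I(Q')}\Big\rceil .$$

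**Searching a group.** Let $H=\lceil\log_2(1/\epsilon)\rceil$ and $w_h=m\epsilon\,2^{7(H-h)/4}$. For $h=0,\dots,H$:

1. Evaluate each anchor $z_i$ of $A_h$ exactly $4^h$ times, obtaining means $\bar y_i$.
2. Put $F_h=o+\sum_i(\bar y_i-o(z_i))\lambda_i$ on $A_h$. Here $o=o^+$ if $h<H$, and $o=o^-$ if $h=H$.
3. If $h<H$, put $A_{h+1}=\{x\in A_h:F_h(x)\ge\max_{A_h}F_h-2w_h\}$.
4. If $h=H$, take a maximiser of $F_H$ in each cell meeting $A_H$. The *shortlist* consists of the $m$ of these with largest $F_H$, or all of them if there are fewer than $m$.

**Scheduling.** Evaluations are shared among *streams*. Initially there is one stream for each group. It runs that group's search and has budget

$$B=\frac1\epsilon+4D+16D\sum_{h<H}4^hw_h\ \lesssim\ \frac m\epsilon. \tag{4}$$

The estimate holds because $4^H<4/\epsilon^2$ and $\sum_{i\ge1}2^{-i/4}<\infty$. In each round:

1. Give each live stream the index $(Y+B)/n$, where $Y$ is the sum of its $n$ observations. The index is $+\infty$ if $n=0$.
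2. Let a stream of largest index make its next evaluation.
3. If this completes a search, replace that stream by one new stream for each shortlisted point. A new stream always evaluates its own point and has budget $1/\epsilon$.

All ties are broken by fixed rules.

### 3.3 Regret Bounds

We first replace the inequality $\tilde\gamma_T<\gamma_T$ by the exact order of $\tilde\gamma_T$.

**Theorem 1.** *Compute $J_0$ with all $\Delta_i=0$. For every source design, all source variances and every $T\ge1$,*

$$\tilde\gamma_T\asymp T\omega_{J_0}^2 .$$

*Proof.* Appendix A.2. □

This statement concerns only the kernel, so it applies to either version of (1). The main result concerns the regret itself.

**Theorem 2.** *For every source design, all $\sigma_i$, $\Delta_i$ and $\tau$, and every $T\ge1$,*

$$R_T^\star:=\inf_{\rm algorithms}\ \sup_{\rm instances}\mathbb ER_T\ \asymp\ \rho_T .$$

*More precisely:*

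*(a) On every instance, Short-BO satisfies $\|R_T\|_q\le Cq^{3/2}\rho_T$ for all $q\ge1$. When restarted with horizons $1,2,4,\dots$, it satisfies, for every $\delta\in(0,1)$,*

$$\Pr\Big\{R_T\le C\rho_T\log^{3/2}\frac{e\log(4T)}{\delta}\ \ \forall T\ge1\Big\}\ge1-\delta .$$

*(b) For every algorithm there is an instance with $\Pr\{R_T\ge c\rho_T\}\ge1/2$.*

*Proof.* Appendices A.3 and A.4. □

The hard count therefore governs information gain, while the soft count governs regret. Comparing them shows how much of the factor $\tilde C_1\beta_T$ in (1) is needed.

**Corollary 1.** *If $\tau=0$ and all $\Delta_i=0$, then*

$$\sqrt{T\tilde\gamma_T}\ \lesssim\ \rho_T\ \lesssim\ \sqrt{T\tilde\gamma_T}\,\big(1+\log(\gamma_T/\tilde\gamma_T)\big)^{\alpha}.$$

*Proof.* Appendix A.5. □

In the RKHS version of (1), $\beta_T$ grows polynomially in $T$. Corollary 1 replaces it by a power, less than one, of $1+\log(\gamma_T/\tilde\gamma_T)$.

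Shilton et al. also showed that the benefit of transfer disappears as the envelope widens. In our model, $\omega_J\asymp T^{-\alpha}$ once all $\Delta_i\ge T^{-\alpha}$. The harder case is an envelope of unknown width.

Take $\tau=0$ and $\Delta_i=\Delta$. Let $\mathcal R(\Delta)$ be an algorithm's worst-case expected regret at width $\Delta$, and let $\rho_T^0$ be the rate at $\Delta=0$.

**Theorem 3.** *Fix any source design, and let $\max\{\rho_T^0,\sqrt T\}\le U\le T^{1-\alpha}$.*

*(a) One algorithm satisfies, for all $\Delta\in[0,\infty]$ simultaneously,*

$$\mathcal R(\Delta)\lesssim U+T\min\{\Delta,U^{-\nu/(\nu+d)}\}.$$

*(b) Every algorithm with $\mathcal R(0)\le U$ satisfies $\mathcal R(\Delta)\gtrsim T\min\{\Delta,U^{-\nu/(\nu+d)}\}$ for all $\Delta$.*

*Proof.* Appendix A.6. □

In this range, gaining a factor $G$ over $T^{1-\alpha}$ on unbiased sources costs a factor of order $G^{\nu/(\nu+d)}$ on arbitrary ones. Cheung and Lyu (2024) showed that some loss is unavoidable with finitely many arms. Trade-offs of this shape were found for unknown smoothness by Locatelli and Carpentier (2018) and Hadiji (2019), and part (b) adapts their argument.

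## 4 Examples

**A noisy grid.** Place one source point in each cube of $\mathcal Q_n$, with $\sigma_i=\sigma_s\ge1$ and $\Delta_i=\Delta$. Put $N=N_s/\sigma_s^2$. Then $\tilde\gamma_T\asymp T(T+N)^{-2\alpha}$ and

$$R_T^\star\asymp T\Big(\frac{\log(e+N/T)}{T+N}\Big)^{\alpha}+T\min\{\Delta,T^{-\alpha}\}+T\eta_T. \tag{5}$$

To see this, first take $\Delta=0$ and write $z=2^{j(2\nu+d)}$, so that $\omega_j=z^{-\alpha}$. For $j\le n$ we have $I(Q)=N/z$. For $j>n$, both $I(Q)$ and $N/z$ are below 1. Hence $J_0$ is the first level with $z>\max\{T,N\}$, and

$$\frac{\Psi_j}{1+a_j}\asymp\frac{e^{-N/z}}{z^{2\alpha-1}+T/z}.$$

The left side at least doubles at each level, so constant factors move $J$ by a bounded amount. For $z\ge T$, the denominator on the right lies between $T/z$ and $2(T/z)^{1-2\alpha}$. Level $J$ therefore has $z\log(ez/T)\asymp T+N$, which gives the first term of (5).

Now take $\Delta>0$ and mark the width by a superscript. We always have $\Psi_j^\Delta\ge\Psi_j^0$. If $\omega_j\le\Delta$, then $\Psi_j^\Delta=2^{jd}$. If $\omega_j-\Delta\ge\omega_{j+1}$, then $\Psi_j^\Delta\le\Psi_{j+1}^0$. Together with (3), these give the second term.

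With $\Delta=\tau=0$, this design attains the upper end of Corollary 1.

**A precise grid.** Keep the grid, with $\Delta=\tau=0$ and $2^{n(2\nu+d)}\ge T$. Take $\sigma_s$ so small that $\Psi_n\le1$. Then $J>n$, while $M_{n+1}\ge2^{nd}>a_{n+1}$. Hence $J_0\le J$ and $R_T^\star\asymp\sqrt{T\tilde\gamma_T}$.

This attains the lower end of Corollary 1, with $\gamma_T/\tilde\gamma_T$ arbitrarily large as $n$ grows. Information gain alone therefore does not determine regret up to constants.

**A gap in the design.** If a dyadic cube of volume $v_0$ contains no source point, then $\Psi_j\ge v_02^{jd}$ at its level and all finer ones. It follows that

$$R_T^\star\gtrsim T\min\{v_0^{\nu/d},(v_0/T)^\alpha\},$$

however large $N_s$ is. A gap of fixed size limits the worst-case benefit to a constant factor.

## 5 Conclusion

For Matérn kernels, two counts of poorly observed cubes determine the information gain and the minimax regret after transfer. The results hold up to constants for every fixed source design.

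The regret rate is attained by a new algorithm, and we do not claim that Env-GP or Diff-GP attains it. It is a worst-case rate, and the regret for a function drawn from the prior can be smaller (Iwazaki, 2025). Squared exponential kernels and adaptively collected source data are not covered.

## A Proof of Theorems 1–3

### A.1 Preliminaries

**Lemma 1.** *Let $Q\in\mathcal Q_j$.*

*(a) There are a linear map $\Pi_Q:\mathcal H_k\to\mathcal P$ and a seminorm $E_Q$ with $\sup_Q|v-\Pi_Qv|\le\omega_jE_Q(v)$. For any family of disjoint dyadic cubes, $\sum_QE_Q(v)^2\lesssim\|v\|_k^2$.*

*(b) There are a constant $0<c_0\le\min\{1,\sigma_a\}$ and functions $\phi_Q\ge0$, supported inside $Q$ and with maximum $c_0\omega_j$, such that $\|\sum_{Q\in\mathcal Q_j}\theta_Q\phi_Q\|_k\le|\theta|$. Here $|\theta|$ is the Euclidean norm.*

*The same statements hold for $k_g$, with $2^{-j\nu_g}$ in place of $\omega_j$.*

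*Proof.* Let $s=\nu+d/2$, and let $\Pi_Q$ be the $L^2(Q)$ projection onto polynomials of degree less than $s$. On the unit cube, the Bramble–Hilbert lemma states that $\|v-\Pi v\|_{H^s}\lesssim|v|_{H^s}$. See Dupont and Scott (1980), who include fractional $s$. Sobolev embedding and rescaling give

$$\sup_Q|v-\Pi_Qv|\lesssim2^{-j(s-d/2)}|v|_{H^s(Q)} .$$

The squared seminorm is the integral of a nonnegative function over $Q$, or over $Q\times Q$ for fractional $s$. Its sum over disjoint cubes is therefore at most $|v|^2_{H^s(\mathcal X)}$. This proves (a).

For (b), translate and rescale one smooth bump, and put $v=\sum\theta_Q\phi_Q$. Disjoint supports give $\|v\|_{H^r}\lesssim c_0\omega_j2^{j(r-d/2)}|\theta|$ for $r=0$ and $r=\lceil s\rceil$. Interpolation gives $\|v\|_{H^s}\lesssim c_0|\theta|$. Take $c_0$ small. □

*Proof of (P1).* Rescale $Q$ to the unit cube. Equivalence of norms on $\mathcal P$ gives $\sup|\nabla p|\le C\sup|p|$. Choose $L$ with $C\sqrt d\,2^{-L}\le1/2$. On a tile whose closure contains a maximiser of $|p|$, the polynomial has constant sign and at least half its maximal size. □

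*Proof of (P2).* Take a basis $(p_r)$ of the restrictions of $\mathcal P$ to $A$. Choose anchors maximising $|\det[p_r(z_i)]|$. By Cramer's rule, the interpolation coefficients have absolute value at most 1. □

### A.2 Theorem 1

Substitution shows that $\tilde k$ is the reproducing kernel of $\mathcal H_k$ under the norm

$$\|v\|_S^2=\|v\|_k^2+\sum_iv(x_i^s)^2/\sigma_i^2 .$$

Thus, for $A=(x_1,\dots,x_T)$, the nonzero eigenvalues of $\tilde{\mathbf K}_A$ are those of the quadratic form $\sum_tv(x_t)^2$ relative to $\|v\|_S^2$.

*Lower bound.* Put $a=a_{J_0}$ and $n=\lceil a\rceil$, so that $n\le\min\{M_{J_0},T\}$. Choose $n$ cubes of $\mathcal Q_{J_0}$ with $I<1$. Place $\lfloor T/n\rfloor\ge T/(2n)$ points at the peak of each of their bumps, and place any remaining points arbitrarily.

For $v=\sum\theta_Q\phi_Q$ over these cubes,

$$\|v\|_S^2\le2|\theta|^2,\qquad\sum_tv(x_t)^2\ge\frac{c_0^2a}{2n}|\theta|^2 .$$

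At least $n$ eigenvalues are therefore at least $c_0^2a/(4n)$. Since $a/n\le1$, we get $\tilde\gamma_T\ge\frac n2\log(1+ca/n)\gtrsim a$.

*Upper bound.* We adapt the partition method of Birman and Solomyak (1967), so that covered cubes cost no dimensions. Put $s_Q(v)=\sum_{x_i^s\in Q}v(x_i^s)^2/\sigma_i^2$.

Suppose $Q\in\mathcal Q_j$ is covered. On each tile, average over the source points with weights proportional to $\sigma_i^{-2}$. Jensen's inequality and $I(Q')\ge1$ give $\langle v\rangle_{Q'}^2\le\omega_{j+L}^2s_Q(v)$. Applying (P1) to $\Pi_Qv$ and using Lemma 1(a), we obtain

$$\sup_Qv^2\lesssim\omega_j^2\big(E_Q(v)^2+s_Q(v)\big). \tag{6}$$

For an uncovered cube, (6) holds whenever $\Pi_Qv=0$.

Fix $A$, and put $\mu(Q)=\omega_j^2\,\#\{t:x_t\in Q\}$ for $Q\in\mathcal Q_j$. For $z>0$, the maximal dyadic cubes with $\mu(Q)\le z$ form a finite partition of $\mathcal X$. Impose $\Pi_Qv=0$ on its uncovered cubes, which takes at most $D$ linear conditions per cube. On the resulting subspace, summing (6) gives $\sum_tv(x_t)^2\le Cz\|v\|_S^2$. We may assume $C\ge1$.

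Let $\mathsf N(z)$ count the eigenvalues exceeding $z$, and let $Q^\uparrow$ be the parent of $Q$. The min–max principle gives

$$\mathsf N(Cz)\le D\sum_{j\ge1}\ \sum_{Q\in\mathcal Q_j\text{ uncovered}}\mathbf 1\{z<\mu(Q^\uparrow)\}.$$

The root needs no term: it belongs to the partition only if $z\ge T$, and no eigenvalue exceeds $T$. Integrating,

$$\log\det(\mathbf I+\sigma_a^{-2}\tilde{\mathbf K}_A)=\int_0^\infty\frac{\mathsf N(z)\,dz}{\sigma_a^2+z}\le D\sum_{j\ge1}\ \sum_{Q\in\mathcal Q_j\text{ uncovered}}\log\Big(1+\frac{C\mu(Q^\uparrow)}{\sigma_a^2}\Big).$$

Put $i=j+L$. The inner sum has at most $M_i$ terms, and $\sum_Q\mu(Q^\uparrow)\le2^da_{j-1}\lesssim a_i$. Let $\vartheta=d/(4\nu+2d)$. By $\log(1+u)\le\min\{u,u^\vartheta/\vartheta\}$ and Hölder's inequality, the inner sum is

$$\lesssim\min\{a_i,\ M_i^{1-\vartheta}a_i^\vartheta\}.$$

The levels $i\ge J_0$ contribute $\lesssim\sum_{i\ge J_0}a_i\lesssim a_{J_0}$. For $i=J_0-1-n$ with $n\ge0$, (2) gives $M_i\le2^{-nd}a_{J_0-1}$, while $a_i=2^{2\nu n}a_{J_0-1}$. Hence $M_i^{1-\vartheta}a_i^\vartheta\le2^{-nd/2}a_{J_0-1}$. These levels also contribute $\lesssim a_{J_0}$. □

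### A.3 Theorem 2(a)

Since $|f|\le2$, we always have $R_T\le4T$. If $j_1<0$ or $\epsilon>1$, then $\epsilon\gtrsim1$ and the moment bound follows. Assume from now on that neither holds. Note that $\omega_\ell\le\omega_{j_1}\lesssim\epsilon$.

**Step 1: source errors.** Let $Q\in\mathcal Q_{j_1}$ be covered, and let $N^\pm_{Q'}$ be the noise in $\langle y^\pm\rangle_{Q'}$. These noises are independent centred Gaussians, with variances at most $2\omega_\ell^2/I(Q')\le2\omega_\ell^2$. Put $G_Q^\pm=\max_{Q'}|N_{Q'}^\pm|$, the maximum being over the tiles of $Q$.

The polynomial $\Pi_Qf'$ fits every tile average to within $C\omega_{j_1}+\omega_\ell+G_Q^\pm$, so the minimiser $\hat f^\pm$ does too. Applying (P1) to their difference gives

$$\sup_Q|\hat f^\pm-f'|\le C\epsilon+4G_Q^\pm. \tag{7}$$

Write $G^\pm(x)$ for the value on the cell containing $x$, and set $G^\pm=0$ in plain groups. Every group has a nonrandom $p\in\mathcal P$ with

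$$|f(x)-o^\pm(x)-p(x)|\le C\epsilon+4G^\pm(x)\qquad(x\in A_0). \tag{8}$$

For the group belonging to $P$, take the approximation of $g$ on $P$ from Lemma 1(a). A plain cell has level $\max\{j_1,j_2\}$, so there we take the sum of the approximations of $f'$ and $g$.

In a group of weight $m$, let $G_{(i)}^\pm$ be the $i$th largest $G_Q^\pm$, or zero if there are fewer than $i$ cells. We claim that

$$\|G_Q^\pm\|_q\lesssim\sqrt q\,\epsilon,\qquad\|G_{(i)}^\pm\|_q\lesssim\big(\sqrt{m/i}+\sqrt q\big)\epsilon. \tag{9}$$

The first bound holds because a cell has a bounded number of tiles. For the second, $I(Q')\ge1$ gives, for $u\ge0$,

$$\Pr\{|N_{Q'}^\pm|>2\omega_\ell+u\}\le2e^{-I(Q')}e^{-u^2/(4\omega_\ell^2)} .$$

Let $V=\sum_{Q'}(|N^\pm_{Q'}|-2\omega_\ell)_+^2$, summed over the group's tiles. Integrating the tail gives $\mathbb EV\le8\omega_\ell^2m$. Since $G_{(i)}^\pm\le2\omega_\ell+\sqrt{V/i}$, we get $\mathbb EG_{(i)}^\pm\lesssim(1+\sqrt{m/i})\epsilon$.

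Also, $G_{(i)}^\pm$ is a $\sqrt2\,\omega_\ell$-Lipschitz function of a standard Gaussian vector. A $K$-Lipschitz function $X$ of such a vector satisfies $\|X-\mathbb EX\|_q\lesssim K\sqrt q$ (Boucheron et al., 2013, Theorem 5.6). This proves (9).

**Step 2: the case $T\epsilon^2\le4^{-\nu-1}$.** Here $a_{J-1}\le1/4$. By (2),

$$\Psi_\ell\le\tfrac14\Psi_{J-1}\le\tfrac5{16}<e^{-1}.$$

Thus every cube of $\mathcal Q_{j_1}$ is covered. Since $T\eta_T^2<1$, we have $\tau=\eta_T\le\epsilon$. The group construction would therefore give a single group, with $m=1$.

By (7) and $|g|\le\tau$, each round has regret at most $C\epsilon+8G_{(1)}^+$. The moment bound follows from (9).

In Steps 3–6 we may therefore assume $T\epsilon^2\gtrsim1$.

**Step 3: total weight.** By (3) and the minimality of $j_2$, we have $2^{j_2d}\lesssim1+T\epsilon^2$. Also $\Psi_\ell\le1+a_{J-1}\lesssim1+T\epsilon^2$. At most $M_\ell\le e\Psi_\ell$ cubes of $\mathcal Q_{j_1}$ are uncovered. The total weight $W$ of all groups thus satisfies

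$$W\le2^{j_2d}+(1+e)\Psi_\ell\lesssim T\epsilon^2. \tag{10}$$

At most $2W$ streams are ever created. By (4), their budgets sum to $O(W/\epsilon)$.

**Step 4: the search in the best group.** Give each search, and each position on each shortlist, its own independent infinite noise sequence. This leaves the law of the run unchanged. It also defines every search to completion, whether or not the scheduler finishes it.

Consider the group containing a fixed maximiser of $f$ on $X_0$, and let $f^\circ$ be that maximum. Let $\bar\xi_{h,i}$ be the mean noise at anchor $i$ in phase $h$. Writing $r=f-o-p$, (P2) gives

$$F_h-f=\sum_i\big(r(z_i)+\bar\xi_{h,i}\big)\lambda_i-r. \tag{11}$$

For $h<H$, put $\mathcal E_h=\max_{A_h}|F_h-f|$. By (8) and (11),

$$\mathcal E_h\le(D+1)(C\epsilon+4G_{(1)}^+)+\sum_i|\bar\xi_{h,i}| .$$

Given the earlier phases, each $\bar\xi_{h,i}$ is Gaussian with standard deviation $\sigma_a2^{-h}\le\sigma_a\epsilon2^{H-h}$. Hence (9) gives $\|\mathcal E_h\|_q\lesssim\sqrt{qm}\,\epsilon2^{H-h}$.

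Put $\Lambda_h=2\mathcal E_h\mathbf 1\{\mathcal E_h>w_h\}$ and $\Lambda=\sum_{h<H}\Lambda_h$. Since $\Lambda_h\le2\mathcal E_h^3/w_h^2$,

$$\|\Lambda\|_q\le2\sum_{h<H}\frac{\|\mathcal E_h\|_{3q}^3}{w_h^2}\lesssim q^{3/2}\epsilon\,m^{-1/2}\sum_{h<H}2^{-(H-h)/2}\lesssim q^{3/2}\epsilon. \tag{12}$$

If $\mathcal E_h\le w_h$, a maximiser of $f$ on $A_h$ survives phase $h$. A maximiser of $F_h$ always survives, and it loses at most $2\mathcal E_h$. Therefore

$$\max_{A_{h+1}}f\ge\max_{A_h}f-\Lambda_h .$$

Moreover, every $x\in A_{h+1}$ satisfies

$$f(x)\ge\max_{A_h}f-2w_h-2\mathcal E_h\ge\max_{A_h}f-4w_h-\Lambda_h .$$

Summing the losses over phases gives

$$\max_{A_H}f\ge f^\circ-\Lambda,\qquad\min_{A_{h+1}}f\ge f^\circ-\Lambda-4w_h. \tag{13}$$

Phase 0 makes at most $D$ evaluations, each losing at most 4. Phase $h+1$ makes at most $D4^{h+1}$. By (4) and (13), the first $n$ points $u_1,\dots,u_n$ of the search satisfy

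$$\sum_{t\le n}\big(f^\circ-f(u_t)\big)\le n\Lambda+B-1/\epsilon. \tag{14}$$

**Step 5: the shortlist.** Let $x'$ maximise $f$ on $A_H$. By (8) and (11), for $x\in A_H$,

$$|F_H(x)-f(x)|\le\Gamma+4G^-(x),\qquad\Gamma=C\epsilon+\sum_i\big(4G^-(z_i)+|\bar\xi_{H,i}|\big).$$

The set $A_H$, its anchors and $x'$ depend only on $y^+$ and the noise of earlier phases. They are thus independent of $y^-$. The first bound in (9) gives

$$\|\Gamma\|_q+\|G^-(x')\|_q\lesssim\sqrt q\,\epsilon .$$

If the cell of $x'$ is represented on the shortlist, its representative $\hat x$ has $F_H(\hat x)\ge F_H(x')$ and $G^-(\hat x)=G^-(x')$.

Otherwise the shortlist contains $m$ points in distinct cells, all with $F_H\ge F_H(x')$. At least one of them, which we call $\hat x$, has $G^-(\hat x)\le G_{(m)}^-$.

In both cases, (13) gives

$$f(\hat x)\ge f^\circ-\Lambda-\Theta,\qquad\Theta=2\Gamma+8G^-(x')+4G_{(m)}^-. \tag{15}$$

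By (9) with $i=m$, we have $\|\Theta\|_q\lesssim\sqrt q\,\epsilon$.

**Step 6: scheduling.** For a stream with noise sequence $\xi'_1,\xi'_2,\dots$, put

$$\Upsilon=\sup_{n\ge1}\frac1n\Big(-\sum_{t\le n}\xi'_t-\frac1\epsilon\Big)_+ .$$

For $u>0$, the process $\exp\big(2u\sigma_a^{-2}(-\sum_{t\le n}\xi'_t-nu)\big)$ is a nonnegative martingale of mean one. The maximal inequality gives $\Pr\{\Upsilon>u\}\le\exp(-2u/(\epsilon\sigma_a^2))$. Hence $\|\Upsilon\|_q\lesssim q\epsilon$.

Let $\Upsilon_1$ belong to the search of Step 4 and $\Upsilon_2$ to the stream of $\hat x$. The position of $\hat x$ on the shortlist is independent of the shortlist's noise sequences, so the bound applies to both. Define

$$Z=\epsilon+\Lambda+\Theta+\Upsilon_1+\Upsilon_2 .$$

By (12) and the bounds above, $\|Z\|_q\lesssim q^{3/2}\epsilon$.

By (14), the search has index at least $f^*-Z$ while it is live. By (15), the stream of $\hat x$ has index at least $f^*-Z$ afterwards. The selected stream therefore has index at least $f^*-Z$ in every round.

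Consider any stream used $n\ge1$ times, with budget $B$. At its last selection, the sum $Y$ of its first $n-1$ observations satisfied

$$Y+B\ge(n-1)(f^*-Z).$$

This is also true when $n=1$. Its last observation is at least $f^*-4-\Xi$, where $\Xi=\max_{t\le T}|\xi_t|$. Summing over streams and using $f(x_t)=y_t-\xi_t$ gives

$$R_T\le TZ+\sum_{\rm streams}(B+4+\Xi)+\sum_{t\le T}\xi_t. \tag{16}$$

We have $\epsilon\le T^{-\alpha}+T^{-\nu_g/(2\nu_g+d)}$, so $\|\Xi\|_q\lesssim\sqrt{q\log(2T)}\lesssim\sqrt q/\epsilon$. With (10) and $T\epsilon^2\gtrsim1$,

$$\|R_T\|_q\lesssim q^{3/2}T\epsilon+\sqrt q\,W/\epsilon+\sqrt{qT}\lesssim q^{3/2}\rho_T .$$

**Step 7: all horizons.** Let $T'\le T$ have critical level $J'$, so that $J'\le J$. If $J'<J$, then

$$1+T'\omega_{J'}^2<\Psi_{J'}\le\Psi_{J-1}\le1+4^\nu T\omega_J^2 .$$

Thus $T'\omega_{J'}^2\le4^\nu T\omega_J^2$, which also holds if $J'=J$. Since $\sqrt T\eta_T$ is nondecreasing, $\rho_{T'}\le2^\nu\sqrt{T'/T}\,\rho_T$. Consequently $\sum_{2^i\le T}\rho_{2^i}\lesssim\rho_T$.

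Put $\delta_i=\delta/(2(i+1)^2)$ and apply Markov's inequality with $q=\log(e/\delta_i)$. With probability at least $1-\delta_i$, the run of length $2^i$ has regret at most $C\rho_{2^i}\log^{3/2}(e/\delta_i)$. The first $T$ rounds lie in runs with $2^i\le T$. A union bound, which needs no independence between runs, finishes the proof. □

### A.4 Theorem 2(b)

We hide a bump in one cube, as in Scarlett et al. (2017), but weight each cube by its source evidence. Let $\mathbb P_0$ be the law under $f'=g=0$ and $b_i=0$.

**Lemma 2.** *Fix $j$ and $\omega>0$. For each $Q\in\mathcal Q_j$, let $\mathbb P_Q$ come from an instance whose target is nonnegative, is supported in $Q$ and has maximum $c_0\omega$. Suppose its source law has Kullback–Leibler divergence at most $\kappa_Q/2$ from the source law of $\mathbb P_0$. If*

$$\sum_Qe^{-\kappa_Q}\ge32(1+T\omega^2),$$

*then $\mathbb P_Q\{R_T\ge c_0T\omega/2\}\ge1/2$ for some $Q$.*

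*Proof.* Let $n_Q$ count the evaluations in $Q$, and put $n_0=\min\{\lceil\omega^{-2}\rceil,\lfloor T/2\rfloor+1\}$. Under $\mathbb P_Q$, the event $n_Q\le T/2$ implies $R_T\ge c_0T\omega/2$. If the conclusion fails, then $\mathbb P_Q\{n_Q\ge n_0\}\ge1/2$ for every $Q$.

Stop the run when it selects its $n_0$th point in $Q$, before that point is observed, or after round $T$ if this never happens. The stopped history determines the event $\{n_Q\ge n_0\}$. It contains at most $\omega^{-2}$ observations in $Q$. By the chain rule and $c_0\le\sigma_a$, its divergence is at most $(\kappa_Q+1)/2$.

Binary divergence satisfies $\mathrm{kl}(u,v)\ge u\log(1/v)-\log2$. Data processing therefore gives

$$\mathbb P_0\{n_Q\ge n_0\}\ge\frac{e^{-\kappa_Q}}{4e}.$$

At most $T/n_0\le\max\{T\omega^2,2\}$ cubes can have $n_Q\ge n_0$. Summing over $Q$ gives $\sum_Qe^{-\kappa_Q}\le8e(1+T\omega^2)$. This contradicts the hypothesis, since $8e<32$. □

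*The source term.* Take $j=J+5$, $\omega=\omega_j$, $f'=\phi_Q$, $g=0$ and $b_i=-\min\{\Delta_i,\phi_Q(x_i^s)\}$. The source means vanish outside $Q$, and lie in $[0,(\omega_j-\Delta_i)_+]$ inside it. We may therefore take $\kappa_Q=I(Q)$.

By (2), $\Psi_j\ge32\Psi_J>32(1+a_j)$. Lemma 2 gives regret $\gtrsim T\omega_J$ with probability at least $1/2$.

*The difference term.* Suppose $\tau>0$, and let $j'$ be the least level with $\tau2^{-j'\nu_g}\le\eta_T$. Take $j=j'+6$ and $\omega=\tau2^{-j\nu_g}$, so that $\eta_T\lesssim\omega\le\eta_T$. Let $f'=0$ and $b_i=0$, and let $g$ be $\tau$ times the $k_g$-bump in $Q$.

Now $\kappa_Q=0$, and (3) gives

$$2^{jd}\ge64\max\{1,T\eta_T^2\}\ge32(1+T\omega^2).$$

Lemma 2 gives regret $\gtrsim T\eta_T$ with probability at least $1/2$. The larger of $T\omega_J$ and $T\eta_T$ is at least $\rho_T/2$. □

### A.5 Corollary 1

By Theorem 1, $\sqrt{T\tilde\gamma_T}\asymp T\omega_{J_0}$. It suffices to compare $J$ with $J_0$.

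We have $M_{J_0}\ge\max\{1,a_{J_0}\}$. Hence $\Psi_{J_0+3}\ge8M_{J_0}/e>1+a_{J_0+3}$, so $J\le J_0+3$. This gives the lower bound.

For the upper bound put $j=J_0-1$, so that $M_j\le a_j$. Let $2\le n\le j$. At most $2^{1-nd}M_j\le a_j/2$ cubes of level $j-n$ have $I<1$ on more than half of their level-$j$ descendants. Every other cube $Q$ of that level has

$$I(Q)=2^{2\nu n}\sum_{Q'\in\mathcal Q_j,\,Q'\subset Q}I(Q')\ge\tfrac12\,2^{n(2\nu+d)} .$$

Therefore

$$\Psi_{j-n}\le a_j/2+2^{jd}\exp\big(-\tfrac12\,2^{n(2\nu+d)}\big).$$

Let $n\ge2$ be the least integer for which the last term is at most $a_j/2$. If $n\le j$, then $\Psi_{j-n}\le a_{j-n}$, so $J>j-n$. If $n>j$, the same conclusion is trivial. Hence $\omega_J\le2^{n\nu}\omega_{J_0}$.

Theorem 1, applied with and without source data, gives $2^{jd}/a_j\asymp(\gamma_T/\tilde\gamma_T)^{1/(2\alpha)}$. Since $\tilde\gamma_T\le\gamma_T$, the minimality of $n$ yields

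$$2^{n(2\nu+d)}\lesssim1+\log(\gamma_T/\tilde\gamma_T).$$

Raising this to the power $\alpha$ bounds $2^{n\nu}$ as required. □

### A.6 Theorem 3

*Part (a).* Put $\epsilon=U/T$ and $\epsilon'=U^{-\nu/(\nu+d)}$. Compute $J$ and the source fits as though $\Delta=0$. Then

$$\max\{\omega_J,T^{-1/2}\}\le\epsilon\le\epsilon'\le T^{-\nu/(2\nu+2d)} .$$

If $j_1<0$, then $U\gtrsim T$ and there is nothing to prove. Otherwise run one scheduler over two pools of streams, using the set $X_0$ for accuracy $\epsilon$.

The first pool contains the groups of Section 3.2 at accuracy $\epsilon$. Since $\tau=0$, the covered cells form a single group. Omit its search, and form its shortlist directly from $\hat f^-$ on $A_0$.

When the true width is $\Delta$, (7) holds with an extra $4\Delta$ on the right. If the covered group contains the maximiser of $f$ on $X_0$, Step 5 applies with that maximiser as $x'$, with $\Lambda=0$ and with $\Gamma=C\epsilon+4\Delta$. Otherwise the maximiser lies in a plain group, which does not use the source. In either case, some live stream of this pool always has index at least $f^*-Z_1$, where $\mathbb EZ_1\lesssim\epsilon+\Delta$.

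The second pool has one plain group for each cube of the first level with $\omega_j\le\epsilon'$. Its searches and budgets use accuracy $\epsilon'$. Steps 4–6 show that some live stream of this pool always has index at least $f^*-Z_2$, where $\mathbb EZ_2\lesssim\epsilon'$.

Thus (16) holds with $Z=\min\{Z_1,Z_2\}$. We also have $\mathbb E\Xi\lesssim1/\epsilon'\le1/\epsilon$. The expected sum over streams in (16) is therefore

$$\lesssim T\epsilon^2/\epsilon+(\epsilon')^{-d/\nu}/\epsilon'=2U .$$

Taking expectations in (16) proves (a).

*Part (b).* Assume $\Delta>0$. For a small constant $c_1\in(0,1)$, let $j$ be the least level with

$$\omega_j\le c_1\min\{\Delta,U^{-\nu/(\nu+d)}\},$$

and write $\omega=\omega_j$. Fix $Q_0\in\mathcal Q_j$. Let $\mathbb P$ be the law for the unbiased instance $f=\phi_{Q_0}/4$.

Under $\mathbb P$, each evaluation outside $Q_0$ costs $c_0\omega/4$. Since $\mathcal R(0)\le U$, some cube $Q\ne Q_0$ of level $j$ has

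$$\mathbb En_Q\le\frac{\min\{T,\ 4U/(c_0\omega)\}}{2^{jd}-1}.$$

Let $\mathbb P'$ be the law for $f=\phi_{Q_0}/4+\phi_Q/2$ with $b_i=-\phi_Q(x_i^s)/2$. This instance is admissible at width $\Delta$ and has the same source law as $\mathbb P$. Using $2^{jd}=\omega^{-d/\nu}$,

$$\mathrm{KL}(\mathbb P\,\|\,\mathbb P')\lesssim\omega^2\,\mathbb En_Q\lesssim U\omega^{1+d/\nu}\le c_1^{1+d/\nu},\qquad\mathbb P\{n_Q>T/2\}\lesssim c_1^{d/\nu}.$$

For small $c_1$, Pinsker's inequality gives $\mathbb P'\{n_Q>T/2\}\le1/2$. Under $\mathbb P'$, each evaluation outside $Q$ costs at least $c_0\omega/4$. Hence $\mathcal R(\Delta)\ge c_0T\omega/16$, and the minimality of $j$ gives (b). □
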